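# Silhouette Approximation at a Cost Governed by the Compressibility of the Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

The silhouette scores how well each element of a dataset fits its cluster. Sarpe et al. [2026] estimate all $n$ silhouettes of a metric $k$-clustering within $O(\varepsilon)$, with probability $1-\delta$, from $O(nk\varepsilon^{-2}L)$ distance computations, where $L=\ln(n/\delta)$. We prove that this bound is optimal in the worst case, and that it can be beaten whenever the metric has a short approximate description.

Our algorithm has the same accuracy on every metric and never exceeds the earlier bound. Its expected cost adapts to the number of bits needed to describe the distances at each precision. If $O(kL)$ bits per element suffice, as for shortest paths in an unknown sparse graph, the cost drops to $O(nk\varepsilon^{-1}L)$. The trade-off is tight up to logarithmic factors. The general algorithm uses exhaustive search. We give polynomial-time versions for metrics of negative type, for $\ell_p$ metrics, and for metrics whose balls have bounded VC dimension. For large $n$ and $\delta\le 1/n$, their costs are optimal up to constants.

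## 1 Introduction

The silhouette [Rousseeuw, 1987] is a standard way to evaluate a clustering without ground-truth labels. It compares an element's average distance to its own cluster with its average distance to the best competing cluster. Exact evaluation takes quadratically many distances.

The best known guarantee is Theorem 1 of Sarpe et al. [2026]. Their algorithm draws a weighted sample of size $O(\varepsilon^{-2}L)$ from each cluster and computes the full table of distances between the dataset and the samples. We keep such a table but read only part of it. We first *predict* the table from a few entries, and then *correct* the predicted averages by sampling the prediction errors. A poor prediction makes the correction more expensive, but it cannot harm the accuracy.

**Our contributions.**

- We bound the cost on every metric in terms of its description lengths (Theorem 1). The bound of Sarpe et al. is the special case in which no description is available.
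- We give polynomial-time predictors for three classes of metrics, which include the Euclidean, Manhattan, Minkowski and planar graph distances (Theorem 2).
- We prove matching lower bounds (Theorem 3). In particular, the worst-case bound cannot be lowered, so any improvement must depend on the input.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 contains the algorithms and proofs, and Section 5 concludes. Standard tools are stated in Appendix A.

## 2 Preliminaries

Let $V$ consist of $n$ distinct elements of a metric space with distance $d$, partitioned into clusters $C_1,\dots,C_k$, with $k\ge2$. Write $\bar d_j(e)=|C_j|^{-1}\sum_{c\in C_j}d(e,c)$. For $e\in C_i$, let

$$a(e)=\frac{|C_i|}{|C_i|-1}\bar d_i(e),\qquad b(e)=\min_{j\ne i}\bar d_j(e),\qquad s(e)=\frac{b(e)-a(e)}{\max\{a(e),b(e)\}},$$

with $s(e)=0$ if $|C_i|=1$. An algorithm receives the partition and accesses $d$ one pair at a time. Its *cost* is the number of distances it computes. Throughout,

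$$L=\ln(n/\delta),\qquad T=k\varepsilon^{-2}L,$$

so the bound of Sarpe et al. is $O(nT)$.

A *decoder* is any fixed procedure that maps $n$ and a binary string to an $n\times n$ matrix. For $i\ge1$, let $B_i$ be the least $B\ge1$ such that some string of at most $nB$ bits decodes to a matrix $\tilde d$ with

$$|\tilde d(e,e')-d(e,e')|\le 2^{-i}d(e,e')\quad\text{for all }e,e'\in V.$$

Set $B_i=\infty$ if there is no such string. Several decoders can be merged into one by adding a header to the string.

A metric has *negative type* if $d(x,x')=\|\phi(x)-\phi(x')\|^2$ for a map $\phi$ into a Hilbert space. This includes $\ell_p$ for $1\le p\le2$ [Schoenberg, 1938].

## 3 Related work

Chechik et al. [2015] showed that one weighted sample estimates the average distance from any point to a set. Altieri et al. [2021] and Sarpe et al. [2026] applied this to the silhouette. Our Phase 1 is a variant of their sampling.

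Subtracting an approximation before sampling is the classical method of control variates. It improves on the Monte Carlo rate in numerical integration [Krieg, 2019] and in trace estimation [Meyer et al., 2021]. Our correction step follows the two-stage scheme of Dagum et al. [2000]. Our general predictor applies Occam's razor [Blumer et al., 1987] at all precisions at once, as in chaining arguments. Lemma 5 is Krieg's multilevel regression, and Lemma 3 follows the use of factorization norms in matrix completion [Srebro and Shraibman, 2005].

For positive definite kernels, discrepancy methods already estimate averages at a cost nearly linear in $1/\varepsilon$ [Phillips and Tai, 2020; Charikar et al., 2024]. They anticipate our exponent for negative type, but their accuracy depends on the structural assumption. Sublinear low-rank approximation of distance matrices [Bakshi and Woodruff, 2018; Indyk et al., 2019] controls the Frobenius error, whereas we need every average to be accurate. The factor $\log n$ in our lower bound arises as in computation with noisy queries [Feige et al., 1994].

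## 4 Methods

### 4.1 Estimating the silhouette of each element

**Problem 1.** Given a metric clustering and $\varepsilon,\delta\in(0,1)$, compute estimates $\hat s(e)$ such that $\max_{e\in V}|\hat s(e)-s(e)|\le\varepsilon$ with probability at least $1-\delta$.

Call an algorithm *safe* if it solves Problem 1 on every metric and costs $O(nT)$ in every execution. Our main result is Theorem 1.

**Theorem 1.** For every decoder there is a safe algorithm which, without knowing the values $B_i$, has expected cost

$$O\left(\frac{nkL}{\varepsilon}+n\min_{r\ge1}\Big\{r+T\sum_{i\ge1}4^{-i}\min\{1,B_i/r\}\Big\}\right).\tag{1}$$

The implied constant is absolute.

Three choices of $r$ illustrate the bound.

- Taking $r=1$ recovers $O(nT)$.
- If all $B_i\le B$, then $r=\sqrt{TB}$ gives $O(n(kL+\sqrt{kLB})/\varepsilon)$. The shortest-path metric of a graph on $V$ with $O(nk)$ edges and polynomially bounded integer weights has $B=O(k\log n)$. It therefore costs $O(nkL/\varepsilon)$.
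- If $B_i\le A2^{qi}$ with $q>2$, the sum is $O_q((A/r)^{2/q})$. The second term of (1) becomes $O_q(nA^{2/(q+2)}T^{q/(q+2)})$.

This algorithm may take exponential time between distance computations. The next result avoids that for several common classes.

**Theorem 2.** For each class below there is a safe algorithm that uses $n\,\mathrm{poly}(T)$ arithmetic operations and has the stated expected cost on that class.

1. Metrics of negative type: $O(nkL/\varepsilon+T^2)$.
2. Subsets of $\ell_p$ in any dimension, for $2<p<\infty$: $O_p(nkL/\varepsilon+nT^{p/(p+2)}+T^2)$.
3. Metrics whose balls have VC dimension at most $D$: $O_D(nkL/\varepsilon+T\varepsilon^{-O_D(1)})$.

The last class includes subsets of $K_{D+1}$-minor-free graphs [Chepoi et al., 2007; Bousquet and Thomassé, 2015]. None of the algorithms uses coordinates or edges.

**Theorem 3.** Let $\varepsilon\le1/24$, $\delta\le1/16$, $L\ge100$ and $n\ge T$. Every algorithm that solves Problem 1 on all metrics satisfies the following bounds on its expected cost.

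1. It costs $\Omega(nk\ln(1/\delta)/\varepsilon)$ on some input with all distances equal to 1.
2. There is a fixed decoder such that, for $i\ge1$ and $2^{17}kL\le B\le4^{-i}T$, it costs $\Omega(n2^{-i}\sqrt{BT})$ on some input with $B_j=1$ for $j<i$ and $B_j=O(B\log n)$ for all $j$.
3. If $2<p<\infty$ and $T^{p/(p+2)}\ge c_pkL$ for a suitable constant $c_p$, it costs $\Omega_p(nT^{p/(p+2)})$ on some subset of $\ell_p$.

For $\varepsilon$ below an absolute constant, item 2 with $i=1$ and $B=T/4$ gives $\Omega(nT)$. Thus the bound of Sarpe et al. is optimal in the worst case.

Now suppose $\delta\le1/n$. Items 1 and 3 show that Theorem 2 is tight up to constants (for $D\ge 2$ in its last case) once $n$ is large enough to absorb the final additive terms. For Theorem 1, fix a nondecreasing sequence of budgets $B_i$ and let

$$\Psi=\max_i 2^{-i}\sqrt{T\min\{B_i,4^{-i}T\}}.$$

With $r=\max\{1,\Psi\}$, each scale contributes at most $\Psi$ inside the braces of (1). The scales beyond $\log_2(1/\varepsilon)$ contribute $O(kL)$ together. So the cost is $O(nkL/\varepsilon+n\Psi\log(1/\varepsilon))$.

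Conversely, apply item 2 at the maximizing scale with $B=\Theta(\min\{B_i/\log n,4^{-i}T\})$, or item 1 if this $B$ is too small. Some input within the budgets then costs $\Omega(nkL/\varepsilon+n\Psi/\sqrt{\log n})$.

#### 4.1.1 Algorithm

Set $\eta=\varepsilon/108$, $\lambda=\ln(6nk/\delta)=\Theta(L)$, $t=\lceil\lambda/\eta^2\rceil$ and $M=kt=\Theta(T)$. A singleton cluster can be handled exactly with $n$ distances and left out of the phases below, so we assume there are none. No distance is computed twice.

**Phase 1 (table).** For each $j$, draw $\lceil2\lambda\rceil$ uniform elements of $C_j$ and compute their values $\bar d_j$. Let $o_j$ be the one with the least value, and let $\rho_j=\bar d_j(o_j)>0$. Compute $d(e,o_j)$ for all $e\in V$. Draw a list $F_j$ of $t$ independent elements of $C_j$, choosing $c$ with probability

$$\frac{d(c,o_j)+\rho_j}{2|C_j|\rho_j}.$$

The $M$ sampled elements are the *columns* of a table whose rows are indexed by $V$. For $c\in F_j$, its entry is

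$$y_e(c)=\omega_{e,c}\,d(e,c),\qquad \omega_{e,c}=\frac{\rho_j}{(d(e,o_j)+\rho_j)(d(c,o_j)+\rho_j)}.$$

The triangle inequality gives $y_e(c)\in[0,1]$. The weights are known, so reading an entry takes one distance computation.

**Phase 2 (prediction).** A *predictor* reads some entries and outputs values $g_e(c)\in[0,1]$ for the whole table. Its *loss* is the number of entries read plus $\sum_{e,c}(y_e(c)-g_e(c))^2$.

**Phase 3 (correction).** For each $e$ and $j$, do the following with independent uniform draws from $F_j$.

1. Let $\hat v$ be the mean of $(y_e-g_e)^2$ over $\lceil8\lambda/\eta\rceil$ draws.
2. Compute the mean of $y_e-g_e$ over $\lceil4(\hat v+\eta)\lambda/\eta^2\rceil$ new draws. Add the mean of $g_e$ over $F_j$, and call the result $\hat\mu_{e,j}$.
3. Estimate $\bar d_j(e)$ by $2(d(e,o_j)+\rho_j)\hat\mu_{e,j}$.

Finally, substitute these estimates into the definition of $s(e)$.

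**Lemma 1.** With any predictor, the algorithm is safe and has expected cost $O(nkL/\varepsilon+\mathbb E[\mathrm{loss}])$.

*Proof.* Let $\rho_j^*=\min_{e\in V}\bar d_j(e)$. By the triangle inequality, a uniform $o\in C_j$ has $\mathbb E\,\bar d_j(o)\le2\rho_j^*$. Markov's inequality then gives $\rho_j\le4\rho_j^*$, except with probability $\exp(-\lambda)$. In that case

$$d(e,o_j)+\rho_j\le\bar d_j(e)+2\rho_j\le9\bar d_j(e).$$

Hence the expectation of $y_e(c)$ under the sampling distribution of $C_j$ is

$$\mu_{e,j}=\frac{\bar d_j(e)}{2(d(e,o_j)+\rho_j)}\ge\frac1{18}.$$

By Hoeffding's bound, the mean of $y_e$ over $F_j$ is within $\eta$ of $\mu_{e,j}$, except with probability $2\exp(-\lambda)$.

Condition on Phases 1 and 2, and let $v$ be the mean of $(y_e-g_e)^2$ over $F_j$. If $v\ge\eta$, Chernoff's bound gives $\hat v>v/2$, except with probability $\exp(-\lambda)$. So we may assume $v\le2\hat v+\eta$, which implies $2v+4\eta/3\le4(\hat v+\eta)$. By Bernstein's bound, $\hat\mu_{e,j}$ is within $\eta$ of the mean of $y_e$ over $F_j$, except with probability $2\exp(-\lambda)$.

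The failure probabilities total at most $6nk\exp(-\lambda)=\delta$. If no failure occurs, every $\bar d_j(e)$ is estimated with relative error at most $36\eta=\varepsilon/3$, and so are $a(e)$ and $b(e)$. We have $s(e)=\varphi(\ln(b(e)/a(e)))$ for the 1-Lipschitz function $\varphi(x)=\operatorname{sgn}(x)(1-\exp(-|x|))$. The silhouette error is thus at most $\ln\frac{3+\varepsilon}{3-\varepsilon}\le\varepsilon$.

Phase 1 costs $O(nL+nk)$. All later distances are among the $nM$ table entries, so the cost is always $O(nT)$. For a pair $(e,j)$, Phase 3 makes at most $O(\lambda/\eta)+4vt$ draws in expectation. The terms $vt$ sum to the total squared error of the prediction. ∎

It remains to design predictors. The loss bounds below hold for every outcome of Phase 1.

#### 4.1.2 Proof of Theorem 1

We first treat a fixed number of reads, and then choose that number adaptively.

**Lemma 2.** From $R$ entries one can compute a prediction whose total squared error $E$ satisfies

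$$\mathbb E[E]\le nM\Big(4\varepsilon^2+48\sum_{i\ge1}4^{-i}\min\{1,nB_i/R\}\Big).$$

*Proof.* Read $R$ independent uniform entries, and let $I=\lceil\log_2(1/\varepsilon)\rceil$. A string that decodes to $\tilde d$ proposes the table $\omega_{e,c}\tilde d(e,c)$. For each $i\le I$, find a shortest string of length at most $R$ whose proposal is within $2^{-i}$ of every entry read. Let $z^i$ be its proposal, or zero if no such string exists. Let $\beta_i$ be the fraction of all entries on which $|z^i-y|>2^{-i}$.

Suppose $nB_i\le R$. Since $y\le1$, the string defining $B_i$ passes the test. The chosen string is therefore one of fewer than $2^{nB_i+1}$ strings. A string that is off on more than a fraction $x$ of the table passes with probability at most $\exp(-xR)$. Thus $\mathbb P(\beta_i>x)\le2^{nB_i+1}\exp(-xR)$, and integration gives

$$\mathbb E\beta_i\le\frac{(nB_i+1)\ln2+1}{R}\le\frac{3nB_i}{R}.$$

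In all cases, $\mathbb E\beta_i\le3\min\{1,nB_i/R\}$.

Combine the proposals separately at each entry. Start with $J_0=[0,1]$. Let $J_i=J_{i-1}\cap[z^i-2^{-i},z^i+2^{-i}]$ if this is nonempty, and $J_i=J_{i-1}$ otherwise. Predict the midpoint $g$ of $J_I$.

If the proposals $z^1,\dots,z^{i-1}$ are all within their tolerances at this entry, then $J_{i-1}$ contains both $y$ and $g$ and has length at most $2^{2-i}$. Considering the first proposal that is off, if any, gives

$$(y-g)^2\le4\cdot4^{-I}+16\sum_{i\le I}4^{-i}\,\mathbf 1\big[|z^i-y|>2^{-i}\big].$$

Sum over the entries and take expectations. ∎

**Choosing $R$.** Run independent rounds, starting from $R=\lceil\sqrt{nM}\rceil$ and doubling $R$ each time. In each round, apply Lemma 2 and read $R$ further uniform entries. Let $\hat E$ be $nM$ times their mean squared error, and stop if $\hat E\le R$.

Given the prediction, $\hat E$ has mean $E$ and variance at most $nME/R\le RE$. If $E>2R$, Chebyshev's inequality bounds the stopping probability by $4R/E$. Hence $\mathbb E[E\cdot\mathbf 1[\text{stop}]]\le4R$, and a round that is reached contributes at most $6R$ to the expected loss.

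Fix $r\ge1$. Let $R^*$ be the sum of $\lceil\sqrt{nM}\rceil$, $nr$, and the bound of Lemma 2 evaluated at $R=nr$. That bound is nonincreasing in $R$. By Markov's inequality, each round with $R\ge4R^*$ stops with probability at least $3/4$. Summing a geometric series, the expected loss is $O(R^*)$. Both $\sqrt{nM}$ and $\varepsilon^2nM$ are $O(nkL/\varepsilon)$, so Lemma 1 gives (1). ∎

#### 4.1.3 Proof of Theorem 2

We treat items 1 and 2 together. For negative type, set $p=1$ and $q=2$. For $\ell_p$ with $p>2$, set $q=p$. Constants may depend on $p$. For $o\in V$, define

$$\Phi_o(x,z)=\frac{d(x,z)^p}{d(x,o)^p+d(z,o)^p}\in[0,2^{p-1}],$$

where $0/0=1$.

**Lemma 3.** For every $\tau\in(0,1]$ there are Hilbert space vectors $u_x,v_z$ with $\|u_x\|\le2$, $\|v_z\|^2=O(\tau^{2-q})$ and $|\Phi_o(x,z)-\langle u_x,v_z\rangle|=O(\tau)$.

*Proof.* Put $X=d(x,o)^p$, $Z=d(z,o)^p$ and $\psi=d(x,z)^p-X-Z$. We first find vectors with

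$$\|P_x\|^2\le X,\qquad\|Q_z\|^2=O(\tau^{2-q}Z),\qquad|\psi-\langle P_x,Q_z\rangle|=O(\tau(X+Z)).\tag{2}$$

For negative type, translate so that $\phi(o)=0$, and take $P_x=\phi(x)$ and $Q_z=-2\phi(z)$.

For $\ell_p$, translate so that $o=0$. By taking direct sums, it suffices to prove (2) for one coordinate. For real $x,z$ we have $\psi=\int_0^x\psi_1(\xi,z)\,d\xi$, where $\psi_1$ is the derivative of $|\xi-z|^p-|\xi|^p$ in $\xi$. The mean value theorem gives

$$|\psi_1(\xi,z)|\le p^2|z|(|\xi|+|z|)^{p-2}.$$

Define two functions in $L_2(\mathbb R)$, each zero outside the stated range:

$$P_x(\xi)=\operatorname{sgn}(x)|\xi|^{(p-1)/2}\quad\text{for }\xi\text{ between }0\text{ and }x,$$

$$Q_z(\xi)=|\xi|^{-(p-1)/2}\psi_1(\xi,z)\quad\text{for }\tau|z|<|\xi|<|z|/\tau.$$

Then $\|P_x\|^2=|x|^p/p$. Since $p>2$,

$$\|Q_z\|^2\le2p^4|z|^p\int_\tau^{1/\tau}(1+\sigma)^{2p-4}\sigma^{1-p}\,d\sigma=O(\tau^{2-p}|z|^p).$$

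The inner product omits two parts of the integral for $\psi$. The part with $|\xi|\le\tau|z|$ is $O(\tau|z|^p)$. The part with $|\xi|\ge|z|/\tau$ is present only if $|z|\le\tau|x|$, and is then $O(|z||x|^{p-1})=O(\tau|x|^p)$. This proves (2).

For $X>0$, let $w_X(\sigma)=\exp(-\sigma X)$ in $L_2(0,\infty)$, and let $w_0=0$. For positive $X,Z$ we have $\langle w_X,w_Z\rangle=1/(X+Z)$. Take $u_x=(1,P_x\otimes w_X)$ and $v_z=(1,Q_z\otimes w_Z)$. The claim follows from (2) and $\Phi_o=1+\psi/(X+Z)$. When $XZ=0$, both $\Phi_o$ and the inner product equal 1. ∎

View the rows of $\Phi_o$, restricted to the columns, as vectors in $\mathbb R^M$ with $\langle f,f'\rangle=M^{-1}\sum_cf(c)f'(c)$.

**Lemma 4.** If $f_1,\dots,f_m$ are independent, identically distributed rows of $\Phi_o$, then

$$\mathbb E\operatorname{dist}(f_m,\operatorname{span}(f_1,\dots,f_{m-1}))^2=O(m^{-2/q}).$$

*Proof.* Let $\theta_1,\dots,\theta_m$ be the Gram–Schmidt orthonormalization of the rows, with $\theta_i=0$ for a dependent row. Let $\sigma_i$ be the distance of $f_i$ from the span of its predecessors. By Lemma 3,

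$$\sigma_i=\langle f_i,\theta_i\rangle\le2\Big\|\frac1M\sum_c\theta_i(c)v_c\Big\|+O(\tau).$$

By Bessel's inequality, the squares of these norms sum to at most $M^{-1}\sum_c\|v_c\|^2=O(\tau^{2-q})$. With $\tau=m^{-1/q}$, we get $\sum_i\sigma_i^2=O(m^{1-2/q})$. Since the rows are i.i.d., $\mathbb E\sigma_i^2$ is nonincreasing in $i$, and the claim follows. ∎

**Lemma 5** (after Krieg [2019]). Let $S_0\subseteq\dots\subseteq S_\ell\subseteq\mathbb R^M$ be subspaces with $\dim S_i\le2^i$. From at most $2^{\ell+3}$ coordinates of $f$, one can compute $G$ with

$$\mathbb E\|f-G\|^2\le4^{-\ell}\|f\|^2+\sum_{i=0}^\ell4^{i-\ell}\operatorname{dist}(f,S_i)^2.$$

*Proof.* Set $G_{-1}=0$. At step $i$, let $u=f-G_{i-1}$, let $\theta_1,\dots,\theta_m$ be an orthonormal basis of $S_i$, and let $\kappa(c)=\sum_j\theta_j(c)^2$. Draw $c$ with probability $\kappa(c)/(mM)$ and form the vector

$$\frac{m\,u(c)}{\kappa(c)}\sum_j\theta_j(c)\theta_j.$$

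Its mean is the projection of $u$ onto $S_i$, and its second moment is at most $m\|u\|^2$. Obtain $G_i$ by adding to $G_{i-1}$ the average of $4m$ independent copies, or nothing if $m=0$. Since $G_{i-1}\in S_i$, orthogonality gives

$$\mathbb E\|f-G_i\|^2\le\operatorname{dist}(f,S_i)^2+\tfrac14\mathbb E\|f-G_{i-1}\|^2.$$

Iterate, and return $G_\ell$. ∎

**The predictor for items 1 and 2.** Let $r=2^\ell$ be the largest power of two not exceeding $M^{q/(q+2)}$, and let $h=\lceil M/r\rceil=O(r)$.

1. Draw $h$ independent uniform columns as *landmarks*. Assign each element to its nearest landmark, breaking ties by a fixed rule. This partitions $V$ into at most $h$ cells.
2. Draw $M$ independent uniform *training elements* of $V$. Read their rows and the rows of the landmarks.
3. For $e$ with landmark $o$, let $f_e=\Phi_o(e,\cdot)$. Let $S_i$ be spanned by the $\Phi_o$-rows of the first $2^i$ training elements in its cell, or of all of them if there are fewer. Apply Lemma 5 to obtain $G_e$, and predict

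$$g_e(c)=\min\Big\{1,\ \omega_{e,c}\big(\max\{G_e(c),0\}\,(d(e,o)^p+d(c,o)^p)\big)^{1/p}\Big\}.$$

This reads $O(nr+M^2)$ entries.

To bound the error, take $e$ uniformly at random, and let $N_e$ be the number of training elements in its cell. Among these $M+1$ exchangeable elements, the reciprocals of the cell counts sum to at most $h$. Hence $\mathbb E[1/(1+N_e)]\le h/(M+1)\le2/r$.

Given the landmarks and all cell labels, the elements drawn in that cell are i.i.d. Lemma 4 and Jensen's inequality give, for $i\le\ell$,

$$\mathbb E\operatorname{dist}(f_e,S_i)^2=O\big(2^{-2i/q}+\mathbb E(1+N_e)^{-2/q}\big)=O(2^{-2i/q}).$$

Since $q\ge2$, Lemma 5 yields $\mathbb E\|f_e-G_e\|^2=O(r^{-2/q})$.

By exchangeability, the expected number of columns with $d(e,c)<d(e,o)$ is at most $M/(h+1)\le r$. Each contributes at most 1 to the squared error. Every other column has $d(c,o)\le2d(e,c)$, and hence $f_e(c)\ge1/(1+2^p)$. Using $|x^{1/p}-1|\le|x-1|$ for $x\ge0$, and $y_e(c)\le1$, we obtain

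$$|g_e(c)-y_e(c)|\le(1+2^p)\,|G_e(c)-f_e(c)|.$$

The expected squared error per row is therefore $O(r+Mr^{-2/q})=O(r)$, and the expected loss is $O(nr+M^2)$. Lemma 1 proves item 2. It also proves item 1, because $\sqrt T=O(kL/\varepsilon)$.

**The predictor for item 3.** Read and store $\lceil\varepsilon n\rceil$ independent uniform rows. For each $(e,j)$, read $y_e$ at $m=\lceil L/\varepsilon\rceil$ independent uniform columns of $F_j$. On $F_j$, predict the stored row that has the least squared error on these columns.

We claim that the rows, restricted to $F_j$, split into $H=O_D(\varepsilon^{-O_D(1)})$ classes within which mean squared differences are $O(\varepsilon)$. Write $o=o_j$, $\rho=\rho_j$ and $w_c=\rho/(d(c,o)+\rho)$. If $d(e,o)\ge\rho/\varepsilon$, the triangle inequality gives

$$|y_e(c)-w_c|\le\frac{\rho}{d(e,o)+\rho}\le\varepsilon,$$

so these rows form one class.

For the other rows, round the denominator $d(e,o)+\rho$ up to a multiple of $\varepsilon\rho$. This changes each entry by at most $\varepsilon$ and leaves $O(\varepsilon^{-2})$ possible denominators. For a fixed denominator, the rows are the functions $d(e,\cdot)$ multiplied by fixed positive weights. Their pseudodimension is at most the dual VC dimension of the balls, which is less than $2^{D+1}$. Haussler's bound now proves the claim, since squared differences in $[0,1]$ are at most absolute differences.

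By exchangeability, a uniform $e$ has no stored row in its class with probability at most $H/(\varepsilon n)$. So the best stored row has expected mean squared error $O(\varepsilon)+H/(\varepsilon n)$.

For a stored row, let $v$ and $\hat v$ be its true and sampled mean squared errors. The inequality $\exp(-x)\le1-x/2$ on $[0,1]$ gives $\mathbb E\exp(m(v/2-\hat v))\le1$. Summing over the stored rows and applying Jensen's inequality,

$$\mathbb E\max(v-2\hat v)\le\frac{2\ln n}{m}\le2\varepsilon.$$

Hence the selected row has expected error at most twice the best error plus $2\varepsilon$. The expected loss is $O(\varepsilon nM+MH/\varepsilon)$, and Lemma 1 proves item 3.

Both predictors use only sampling, comparisons and linear algebra. To meet the stated operation count in item 3, store only $\min\{\lceil\varepsilon n\rceil,\lceil H/\varepsilon\rceil\}$ rows. This adds at most $\varepsilon$ to the probability that a class is missed, so the loss bound is unchanged. The degree of the polynomial then depends on $D$. ∎

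#### 4.1.4 Proof of Theorem 3

**Building the instances.** Let $K=k-1$, $km\le n/2$ and $0<\alpha\le1/2$. Each of $K$ clusters contains $m$ *anchors*. The last cluster contains the remaining $N\ge n/2$ elements, called *probes*.

Given bits $z_{e,c}$, set $d(e,c)=1-\alpha z_{e,c}$ for each probe $e$ and anchor $c$. All other distances between distinct elements are 1. This is a metric, because all these distances lie in $[1/2,1]$. The bits of a probe form $K$ blocks of length $m$, and

$$s(e)=-\frac{\alpha}{m}\cdot(\text{largest number of ones in a block of }e).\tag{3}$$

Each distance computation reveals at most one bit.

**Proposition 1.** Suppose $4\mid m$, and let $w$ be an integer with $L\le w\le m/2$ and $\alpha\sqrt{wL}\ge64\varepsilon m$. Then the expected cost is $\Omega(nkm)$ on some instance with at most $2w$ ones per block.

*Proof.* Let $\Delta=\lfloor\sqrt{wL}/15\rfloor$, so that $\sqrt{wL}/30\le\Delta\le w/15$. Mark each probe independently with probability $1/2$. Fill its blocks with independent uniform strings of weight $w$, except that one uniformly chosen block of each marked probe has weight $w+\Delta$. Since $\alpha\Delta/m>2\varepsilon$, equation (3) shows that accurate estimates identify all marks.

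Suppose the algorithm reads at most $NKm/160$ bits in expectation. The positions in a block are exchangeable, so we may assume that it reads each block from left to right. When it halts, we also reveal the first $m/4$ bits of every block.

For a prefix of a block, let $Z$ be its probability under weight $w+\Delta$ divided by its probability under weight $w$. For fixed coins, a transcript occurs exactly when each block begins with its revealed prefix. Hence the marks are independent given the transcript. The posterior odds $\Theta_e$ that $e$ is marked equal the average of $Z$ over its revealed prefixes. Call $e$ *undecided* if $\zeta/2\le\Theta_e\le10$, where $\zeta=\exp(-L/2-40)$.

*Prefixes of length $m/4$ carry little information.* Suppose a block has weight $w$, and $x$ ones and $x'$ zeros remain unread. The relative entropy between the two laws of the next bit is at most their $\chi^2$ divergence,

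$$\frac{\Delta^2}{(x+\Delta)(x'-\Delta)}.$$

Within the first quarter, $x'-\Delta\ge m/8$ and $x+\Delta\ge X+1$, where $X$ counts the ones in the last three quarters. Vandermonde's identity gives

$$\mathbb E\frac1{X+1}\le\frac{m+1}{(w+1)(3m/4+1)}\le\frac4{3w}.$$

By the chain rule, the first quarter has $\mathbb E[-\ln Z]\le8\Delta^2/(3w)\le L/80$. Also $\mathbb E(\ln Z)^+\le\mathbb EZ\le1$, so $\mathbb E(\ln Z)^-\le L/80+1$. Markov's inequality gives $\mathbb P(Z<\zeta)\le1/40$.

*Many probes are undecided.* Given that $e$ is unmarked, each of the following events has probability at most $1/10$, again by Markov's inequality:

- more than $K/4$ of its blocks have $Z<\zeta$ on their first quarter;
- $\Theta_e>10$ (the likelihood ratio $\Theta_e$ has mean at most 1).

Suppose neither occurs and at most $Km/16$ bits of $e$ are read. Then at most $K/4$ blocks are read beyond their first quarter. At least $K/2$ revealed prefixes have $Z\ge\zeta$, so $e$ is undecided.

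In expectation, at most $N/10$ probes have more than $Km/16$ bits read. The expected number of undecided probes is thus at least $0.4N-0.1N=0.3N$. With probability at least $0.2$, there are at least $N/10$ of them.

Given the transcript, each undecided probe is misclassified independently with probability at least $\zeta/3$. The failure probability is therefore at least

$$0.2\big(1-\exp(-n\zeta/60)\big)\ge0.1\min\{1,n\zeta/60\}.$$

Since $n\zeta=\delta\exp(L/2-40)\ge\delta\exp(10)$, this exceeds $\delta$, a contradiction. ∎

**Proposition 2.** For $2<p<\infty$, there is an $\alpha=\Omega_p((km)^{-1/p})$, independent of the bits, for which every instance embeds isometrically in $\ell_p$.

*Proof.* Let $\gamma=(km)^{-1/p}$ and $\beta^p=1/(2^{p-2}-1)$. Let $\chi_e$ be independent uniform signs, one per probe, viewed as unit vectors of $L_p(\{\pm1\}^N)$. Take the $\ell_p$-sum, over all anchors $c$, of copies of $\mathbb R\oplus_pL_p(\{\pm1\}^N)$. In the summand of $c$, give anchor $c$ the value $(1,0)$, every other anchor the value zero, and probe $e$ the value $\gamma z_{e,c}(1,\beta\chi_e)$.

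The $p$-th power of every norm is at most $1+\beta^p$. Add a private coordinate to each element to raise it to $A=2+\beta^p$.

If two probes both have a one at $c$, that summand contributes $2^{p-1}\beta^p\gamma^p=2(1+\beta^p)\gamma^p$ to the $p$-th power of their distance. This is exactly what disjoint supports would contribute. So all $p$-th powers of distances equal $2A$, except for pairs with $z_{e,c}=1$. For these the value is $2A-\kappa$, where

$$\kappa=1+\gamma^p-(1-\gamma)^p\in[\gamma,2].$$

After rescaling, $\alpha=1-(1-\kappa/(2A))^{1/p}$, which lies in $[\gamma/(2Ap),1/2]$. ∎

**Proof of item 1.** Take $\alpha=1/2$, $\Delta=\lfloor\log_2(1/\delta)\rfloor-2$ and $m=\lfloor\Delta/(6\varepsilon)\rfloor\ge4\Delta$. Then $km\le T/2\le n/2$. Set all bits to zero, and suppose some block of a probe $e$ receives at most $m/16$ reads in expectation. With probability at least $1/2$, at most $m/4$ of its bits are read and $|\hat s(e)|\le\varepsilon$.

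Now plant $\Delta$ ones uniformly in that block. Such an execution misses all of them with probability at least $2^{-\Delta}$, although $s(e)\le-3\varepsilon$ by (3). So on some planted input the algorithm fails with probability at least $2^{-\Delta-1}>\delta$. This is impossible, and hence the all-zero input costs at least $NKm/16=\Omega(nk\ln(1/\delta)/\varepsilon)$.

**Proof of item 2.** Take $\alpha=2^{-i}$ and $w=\lfloor B/(2^{16}k)\rfloor\ge L$. Let $m$ be the largest multiple of 4 not exceeding $\alpha\sqrt{wL}/(64\varepsilon)$. From $B\le\alpha^2T$ we get $m\ge4w$ and $km\le T/2$. Proposition 1 gives cost $\Omega(nkm)=\Omega(n\alpha\sqrt{BT})$.

Use the decoder that reads $i$ and a list of pairs at distance $1-2^{-i}$, and puts all other distinct pairs at distance 1. It describes the instance exactly with $O(nB\log n)$ bits. The empty string, which lists no pairs, has relative error at most $2\alpha$. Thus $B_j=1$ for $j<i$.

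**Proof of item 3.** Take $\alpha$ from Proposition 2 and $w=m/2$. The conditions $\alpha\sqrt{wL}\ge64\varepsilon m$ and $km\le n/2$ hold whenever $km\le c'_pT^{p/(p+2)}$, for a small enough $c'_p>0$. Choose the largest such $m$ divisible by 4. If $c_p$ is large enough, then $w\ge L$, and Proposition 1 gives the bound. ∎

## 5 Conclusions

The cost $nk\varepsilon^{-2}\ln(n/\delta)$ of local silhouette estimation is unavoidable on the worst metrics. On compressible metrics, up to a factor $1/\varepsilon$ can be saved without weakening the accuracy guarantee on any input.

Our savings concern the expected number of distance computations. The predictors do more arithmetic than plain sampling, and we have not evaluated them experimentally. Two questions remain open: (i) whether the bound for sparse graph metrics can be reached in polynomial time; and (ii) whether the final additive terms in Theorem 2 can be removed.

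## A Technical tools

Let $\bar X$ be the average of $m$ i.i.d. variables with mean $\mu$.

- **Hoeffding and Chernoff.** If the variables lie in $[0,1]$, then $\mathbb P(|\bar X-\mu|>\eta)\le2\exp(-2m\eta^2)$ and $\mathbb P(\bar X\le\mu/2)\le\exp(-m\mu/8)$.
- **Bernstein.** If they lie in $[-1,1]$ and have second moment $v$, then $\mathbb P(|\bar X-\mu|>\eta)\le2\exp(-m\eta^2/(2v+4\eta/3))$.

The *dual VC dimension* of a set system is the largest number of its sets for which every membership pattern occurs. The *pseudodimension* of a function class is the largest number of pairs $(c_i,r_i)$ for which every pattern of the conditions $f(c_i)\le r_i$ occurs.

- **Assouad [1983].** A system of VC dimension $D$ has dual VC dimension less than $2^{D+1}$.
- **Haussler [1995].** Under any probability measure, a class of $[0,1]$-valued functions of pseudodimension $D'$ is covered by at most $3(D'+1)(6/\varepsilon)^{D'}$ balls of $L_1$-radius $\varepsilon$.
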